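# A breakdown threshold for generalized cross-validation in varying coefficient models with informative observation times

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse intensity weighting removes the bias that outcome-dependent visits cause in varying coefficient models, and the weighted spline fits are tuned by generalized cross-validation (GCV). The available theory, however, treats the tuning parameters as deterministic. In this article, we show that the validity of weighted GCV depends on a design effect $\kappa$, whose critical value for a second-derivative penalty is $8/5$. Above this value, a search over penalized splines with up to $q_n$ knots, where $n^{1/5}\ll q_n\lesssim n$ and $n$ is the number of subjects, has integrated squared error of order at least $q_n/n$. The estimator is therefore inconsistent when $q_n\asymp n$, even with the true weights. Below this value, GCV over a suitable grid of penalties in one large basis is within a constant factor of the best fit on the grid. For restricted maximum likelihood the critical value is $4$. We estimate $\kappa$ from two fits and obtain a corrected criterion that is asymptotically optimal on the grid for every $\kappa$. The results assume ignorable visits, smoothness and moment conditions, and sufficiently accurate weights. In a stationary Gaussian example, $\kappa>8/5$ whenever an increase of one residual standard deviation in the last outcome doubles the visit intensity.

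## 1 Introduction

In many longitudinal studies, the timing of a clinic visit depends on what was found at earlier visits. Patients with poor recent results return sooner and are overrepresented in the pooled data. An analyst who wants to describe time-varying covariate effects must then correct for the visit process and decide how much to smooth. The standard tools for these two tasks are inverse intensity weighting (Lin et al., 2004) and generalized cross-validation (Craven and Wahba, 1979).

Sang et al. (2025) combined these tools to estimate mean and covariance functions, and Gu et al. (2026) did so for the varying coefficient model of Hoover et al. (1998). Both articles establish convergence for deterministic tuning parameters and, in practice, select the parameters by weighted GCV. That score is designed for weights proportional to inverse error variances, so its optimality theory (Li, 1986) does not cover inverse intensities. It is natural to ask whether the estimator that is actually computed is even consistent.

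Several lines of work suggest caution. Andrews (1991) showed that GCV need not be optimal under heteroscedasticity. Shimodaira (2000) and Lumley and Scott (2015) corrected information criteria for weighted parametric fits, the latter by a design effect. For serially correlated errors, Hart (1991) showed that cross-validation can nearly interpolate, and Krivobokova and Kauermann (2007) found likelihood-based selection to be more robust. The closest work is the theory of minimal penalties (Birgé and Massart, 2007; Arlot and Massart, 2009). For deterministic smoothers $A$ and independent Gaussian errors of variance $\sigma^2$, Arlot and Bach (2009) proved that overfitting occurs when the penalty is a fraction less than one of $\sigma^2\{2\operatorname{tr}A-\operatorname{tr}(A^{\mathrm T}A)\}$. Our GCV threshold is the value their formula suggests for a spline when the variance is underestimated by a factor $\kappa$.

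However, these results do not apply to informative observation times. Each outcome affects the time and the weight of the next observation, so the smoothing matrix is a function of the errors. The errors are dependent within subjects, and the weights may be unbounded. Moreover, inconsistency is decided at bandwidths of order $1/n$, where the empirical Gram matrix does not concentrate.

In this article, we identify the relevant design effect $\kappa$ for ignorable visit processes with finite moments and accurately estimated weights. With a penalty on the $k$th derivative, the critical value is $4k/(2k+1)$ for GCV and $2k$ for restricted maximum likelihood. Above these values, the error is bounded below in terms of the largest basis offered, provided that basis is large enough to undersmooth. For selection of one penalty parameter on a suitable grid, we show that both values are sharp, and we give an asymptotically optimal correction of GCV. To our knowledge, these are the first such results for inverse intensity weighted estimators.

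The rest of the article proceeds as follows. Section 2 describes the model and the weights, and Section 3 defines the estimators and selection criteria. Section 4 states the main results. Section 5 evaluates $\kappa$ when visits are driven by the last outcome, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Preliminary setup

### 2.1 Data and outcome model

We observe $n$ independent and identically distributed subjects on $[0,1]$, and omit the subject index when convenient. Subject $i$ has a covariate process $X_i(t)\in\mathbb R^d$, a latent process $b_i(t)$, and a follow-up time $C_i\le1$. At visit times $0<t_{i1}<\dots<t_{im_i}\le C_i$, we record $X_{ij}=X_i(t_{ij})$ and

$$
Y_{ij}=X_{ij}^{\mathrm T}\beta(t_{ij})+e_{ij},\qquad e_{ij}=b_i(t_{ij})+\epsilon_{ij}.
$$

Put $N=\sum_i m_i$. Let $\mathcal G_t$ be generated by $C$, the entire paths of $X$ and $b$, any records made before entry, and the visits and outcomes up to time $t$.

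**Assumption 1.**

(i) The visit process has $\mathcal G_t$-intensity $1(t\le C)\lambda(t)$, where $\lambda(t)$ is a function of the observed history before $t$.

(ii) The process $b$ has mean zero and is independent of $(X,C)$.

(iii) Given $\mathcal G_{t_j-}$, which includes $t_j$, the error $\epsilon_j$ has a fixed distribution with mean zero and variance $\sigma^2>0$.

Part (i) is ignorability given the whole trajectory, as in Sang et al. (2025). It is stronger than the condition of Gu et al. (2026), which involves only the current outcome. We do not require a proportional intensity model.

### 2.2 Inverse intensity weighting

For a fixed positive continuous function $s$, the target weights are $w_{ij}=s(t_{ij})/\lambda_i(t_{ij})$. The analyst uses working weights $\widehat w_{ij}$, whose accuracy we measure by

$$
\delta_n=\max_{i,j}|\widehat w_{ij}/w_{ij}-1|.
$$

Suppose, for example, that $\lambda(t)=\lambda_0(t)\exp\{\gamma^{\mathrm T}g(t)\}$ for a bounded history summary $g$, and that $\widehat\gamma$ is root-$n$ consistent. The weights $\exp(-\widehat\gamma^{\mathrm T}g)$ of Bůžková and Lumley (2007) correspond to $s=\lambda_0$ and have $\delta_n=O_p(n^{-1/2})$. This meets every condition on $\delta_n$ below. The weights of Gu et al. (2026) correspond to $s=1$, and then $\delta_n$ also includes the uniform error in estimating $\lambda_0$.

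## 3 Estimation procedure

### 3.1 Estimation of varying coefficients

Fix integers $z>k\ge1$, and let $J(f)=\int_0^1|f^{(k)}|^2$. Let $\mathcal S_q$ consist of the $d$-vectors of splines of order $z$ on $q$ equal subintervals. We also allow $q=\infty$, with $\mathcal S_\infty$ the Sobolev space on which $J$ is finite. Define

$$
\widehat\beta_{q,h}=\operatorname*{arg\,min}_{f\in\mathcal S_q}\Big[\frac1n\sum_{i,j}\widehat w_{ij}\{Y_{ij}-X_{ij}^{\mathrm T}f(t_{ij})\}^2+h^{2k}J(f)\Big].\tag{1}
$$

This is the penalized estimator of Gu et al. (2026) with all penalty parameters equal to $2nh^{2k}$. Any fixed ratio between the $d$ parameters reduces to this case after rescaling the covariates.

### 3.2 Selection of tuning parameters

Let RSS denote the first term in (1), evaluated at the fit. Let $A$ be the symmetric smoothing matrix that maps $y=(\widehat w_{ij}^{1/2}Y_{ij})$ to the similarly weighted fitted values, and put $\mathrm{df}=\operatorname{tr}A$. We study

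$$
\mathrm{GCV}_\alpha=\frac{\mathrm{RSS}}{(1-\alpha\,\mathrm{df}/N)^2},\qquad
\mathrm{GML}=\frac{n^{-1}y^{\mathrm T}(I-A)y}{\{\det^+(I-A)\}^{1/(N-kd)}}.
$$

Here $\alpha>0$, $\det^+$ is the product of the nonzero eigenvalues, and $\mathrm{GCV}_\alpha=\infty$ if $\alpha\,\mathrm{df}\ge N$. The usual weighted GCV has $\alpha=1$. The second score is the generalized, or restricted, maximum likelihood criterion (Wahba, 1985). Both scores are at least RSS.

### 3.3 A corrected criterion

Take a pilot bandwidth $h_1$ that undersmooths, for instance one of order $n^{-1/2}$, and define

$$
\widehat\kappa=\frac{2k}{2k+1}\cdot\frac{N}{\mathrm{RSS}(h_1)}\cdot\frac{\mathrm{RSS}(2h_1)-\mathrm{RSS}(h_1)}{\mathrm{df}(h_1)-\mathrm{df}(2h_1)}.\tag{2}
$$

We propose to minimize $\mathrm{GCV}_{\widehat\kappa}$. Calibrating a penalty from the residuals of undersmoothed fits is the slope heuristic of Birgé and Massart (2007). Formula (2) needs no estimate of the within-subject covariance.

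## 4 Asymptotic properties

### 4.1 Regularity conditions and the design effect

Write $x^{\otimes2}=xx^{\mathrm T}$, and define

$$
\Gamma(t)=s(t)E\{1(t\le C)X(t)^{\otimes2}\},\qquad
\Omega(t)=s(t)^2E\Big\{1(t\le C)X(t)^{\otimes2}\,\frac{b(t)^2+\sigma^2}{\lambda(t)}\Big\}.
$$

**Assumption 2.** The function $\beta$ has $k$ continuous derivatives on $[0,1]$.

**Assumption 3.** The measurement error and $G=\sup_{t\le C}\{\lambda(t)+\lambda(t)^{-1}+|X(t)|+|b(t)|\}$ have finite moments of all orders.

**Assumption 4.** The functions $\Gamma$ and $\Omega$ are continuous and positive definite on $[0,1]$.

Assumption 3 allows bounded weights as well as the lognormal weights of Section 5. Let $m=E(m_i)$, $v=E(\sum_jw_je_j^2)$ and $c_k=[2k\sin\{\pi/(2k)\}]^{-1}$. We define the design effect by

$$
\kappa=\frac{ma}{va_0},\qquad
a=c_k\int_0^1\operatorname{tr}\big(\Omega\,\Gamma^{1/(2k)-1}\big),\qquad
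a_0=c_k\int_0^1\operatorname{tr}\big(\Gamma^{1/(2k)}\big).\tag{3}
$$

To interpret it, take $d=1$ and $X=s=C=1$. Then $\kappa$ is the limit of

$$
\frac{N\sum w_{ij}^2e_{ij}^2}{\sum w_{ij}\,\sum w_{ij}e_{ij}^2}.
$$

If the errors are unrelated to the weights, this is the design effect of Kish (1965), the ratio of the nominal to the effective sample size. If $\lambda$ is constant, then $\kappa=1$ whatever the within-subject correlation.

We measure the error of a fit by $L(\widehat\beta)=\int_0^1(\widehat\beta-\beta)^{\mathrm T}\Gamma(\widehat\beta-\beta)$, which is equivalent to integrated squared error.

### 4.2 Inconsistency above the threshold

Our first result allows the spline order, the number of knots and the $d$ penalty parameters to be selected jointly, as in Gu et al. (2026).

**Theorem 4.1.** *Let Assumptions 1–4 hold, and suppose that*

$$
q_n/n^{1/(2k+1)}\to\infty,\qquad q_n=O(n),\qquad \delta_n^2=o_p(q_n/n).
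$$

*Consider any finite collection of weighted penalized fits with at most $q_n$ equal subintervals, bounded spline orders exceeding $k$, and positive penalty parameters. Suppose that it contains $\widehat\beta_{q_n,h}$ for every $h=2^{-l}\in[1/q_n,1]$. Let $\widehat\beta$ be selected from it by $\mathrm{GCV}_\alpha$ with $\kappa>4k\alpha/(2k+1)$, or by $\mathrm{GML}$ with $\kappa>2k$. Then, for every $p_0>0$, there is $c>0$ such that*

$$
\liminf_{n\to\infty}P\{L(\widehat\beta)\ge c\,q_n/n\}\ge1-p_0.
$$

*In particular, $\widehat\beta$ is inconsistent if $q_n\asymp n$.*

**Remark 1.** The lower bound is of larger order than the usual optimal rate $r_n=n^{-2k/(2k+1)}$ (Stone, 1982), and adding smaller bases to the collection does not help. For inconsistency, $\delta_n=o_p(1)$ suffices. In the setting of Section 2.2, this covers any uniformly consistent estimator of $\lambda_0$; a kernel estimator needs a boundary correction to qualify.

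### 4.3 Sharpness of the threshold and optimality of the correction

We now fix one basis size $q_n\le\infty$ and select $h$ from a finite deterministic set $\mathcal H_n$ with smallest element $h_{\min}$. Write $L(h)=L(\widehat\beta_{q_n,h})$. Let $\beta_h$ minimize $L(f)+h^{2k}J(f)$ over $\mathcal S_{q_n}$, and define

$$
\mathcal B(h)=L(\beta_h),\qquad \mathcal V(h)=\Big(1-\frac1{2k}\Big)\frac{a}{nh},\qquad R(h)=\mathcal B(h)+\mathcal V(h).
$$

These are the asymptotic squared bias, variance and risk.

**Assumption 5.** The set $\mathcal H_n$ contains some $h_*\asymp n^{-1/(2k+1)}$, and

$$
nh_{\min}^{2k+1}\to0,\qquad
\sum_{h\in\mathcal H_n}\{h^{1/2}+(nh)^{-1/2}+(q_nh)^{-1}\}\to0,\qquad
\delta_n^2=o_p\Big\{\min_{h\in\mathcal H_n}R(h)\Big\}.
$$

For example, one may take $q_n=n$ or $\infty$, a dyadic grid between $(\log n)/n$ and $1/\log n$, and $\delta_n=O_p(n^{-1/2})$. Put $\widehat v=n^{-1}\sum\widehat w_{ij}e_{ij}^2$, which does not depend on the fit.

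**Theorem 4.2.** *Let Assumptions 1–5 hold, and let $\widehat\alpha\to\alpha>0$ in probability. Uniformly over $\mathcal H_n$,*

$$
\mathrm{GCV}_{\widehat\alpha}(h)=\widehat v+\mathcal B(h)+\theta\,\mathcal V(h)+o_p\{R(h)\},\qquad
\theta=\frac{4k\alpha/\kappa-2k-1}{2k-1}.\tag{4}
$$

*Let $\widehat h$ minimize this score over $\mathcal H_n$.*

*(i) If $\kappa<4k\alpha/(2k+1)$, then $L(\widehat h)\le\{\max(\theta,1/\theta)+o_p(1)\}\min_{\mathcal H_n}L=O_p(r_n)$.*

*(ii) If $\kappa>4k\alpha/(2k+1)$, then $\widehat h/h_{\min}\to1$ and $L(\widehat h)/\min_{\mathcal H_n}L\to\infty$ in probability.*

*(iii) If $\widehat h$ minimizes $\mathrm{GML}$ instead, then $L(\widehat h)=O_p(r_n)$ when $\kappa<2k$, and the conclusions of (ii) hold when $\kappa>2k$.*

**Remark 2.** For $k=2$ and $\alpha=1$, we have $\theta=(8/\kappa-5)/3$. Once $\kappa>8/5$, the variance enters the score with a negative sign. The fixed inflation $\alpha=1.4$ recommended by Kim and Gu (2004) moves the threshold only to $2.24$.

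**Theorem 4.3.** *Let Assumptions 1–5 hold, and let $h_1\in\mathcal H_n$ be deterministic with $nh_1^{2k+1}\to0$. Then $\widehat\kappa\to\kappa$ in probability. Whatever the value of $\kappa$, the minimizer $\widehat h$ of $\mathrm{GCV}_{\widehat\kappa}$ over $\mathcal H_n$ satisfies $L(\widehat h)/\min_{\mathcal H_n}L\to1$ in probability.*

## 5 Visits driven by the last observed outcome

To see how informative the visits must be to cross the threshold, we consider a model in which $\kappa$ has a closed form. Let $C=1$ and $X=(1,Z^{\mathrm T})^{\mathrm T}$, with $Z\sim N(0,I_{d-1})$. Let $b\sim N(0,\sigma_b^2)$ be a random intercept, let the errors be Gaussian, and let $\beta=(\beta_1,\beta_Z^{\mathrm T})^{\mathrm T}$ be constant. Suppose that

$$
\lambda(t)=\lambda_0\exp\{\gamma Y^{obs}(t-)+\gamma_Z^{\mathrm T}Z\},
$$

where $Y^{obs}(t-)$ is the last observed outcome. Subjects enter in equilibrium: the error in the last record before entry is $N(-\gamma\sigma^2,\sigma^2)$, independently of $(Z,b)$.

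**Proposition 5.1.** *This model satisfies Assumptions 1–4. Put $\omega=\gamma^2(\sigma_b^2+\sigma^2)$, $\rho=\sigma_b^2/(\sigma_b^2+\sigma^2)$ and $u=\gamma\beta_Z+\gamma_Z$. For constant $s$,*

$$
\kappa=e^{\omega+|u|^2}(1+\rho^2\omega)(1+|u|^2/d).
$$

*No other function $s(t)$ gives a smaller value.*

If one residual standard deviation doubles the intensity, then $\omega=(\log2)^2>\log(8/5)$. GCV with $k=2$ is then above its threshold for all $\rho$ and $u$.

The simulations of Gu et al. (2026) use $\gamma=1$, $\sigma^2=0.2$ and an average latent variance of $0.6$. In the present model these values give $\kappa\ge1.45e^{0.8}>3.2$, and $\kappa>4$ if also $|u|\ge1/2$. Their design is not stationary, so the comparison is only illustrative. It does not contradict their numerical results, since a small cap on the basis size limits overfitting.

## 6 Discussion

Correct weights do not make a data-tuned estimator consistent. Above the threshold, GCV is drawn toward the roughest fits on offer, and the amount of smoothing is set by the limits of the search. The statistic (2) estimates the design effect and supplies the correction.

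Several questions remain. We have not treated equality at the thresholds. Theorem 4.1 allows joint selection of knots and penalties, whereas our positive results concern one penalty parameter in a large basis. Finally, the results are asymptotic, and we have not studied the finite-sample accuracy of $\widehat\kappa$.

## Supplementary material

### S.1 Notation and moment bounds

The letters $K$ and $c$ denote positive constants that do not depend on $n$, $q$ or $h$. Define

$$
S(f,g)=\frac1n\sum_{i,j}w_{ij}\{X_{ij}^{\mathrm T}f(t_{ij})\}\{X_{ij}^{\mathrm T}g(t_{ij})\},\qquad
\xi(f)=\frac1n\sum_{i,j}w_{ij}e_{ij}X_{ij}^{\mathrm T}f(t_{ij}),
$$

and $S_0(f,g)=\int f^{\mathrm T}\Gamma g$. Write $S(f)=S(f,f)$, and similarly for other forms. Put

$$
\|f\|_h^2=S_0(f)+h^{2k}J(f),\qquad \|f\|_{n,h}^2=S(f)+h^{2k}J(f).
$$

Let $\|\cdot\|_{h,*}$ be the dual of $\|\cdot\|_h$ on $\mathcal S_\infty$. On every interval $I$ of length at least $h$, the rescaled Sobolev inequality gives

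$$
\sup_I|f|^2\le Kh^{-1}\int_I(|f|^2+h^{2k}|f^{(k)}|^2).\tag{S1}
$$

We use two standard facts about spline approximation (Schumaker, 2007, Chapter 6). First, some $f\in\mathcal S_q$ satisfies $\sup|f-\beta|\le Kq^{-k}$ and $J(f)\le K$. Second, as the mesh tends to zero, the local quasi-interpolant of a smooth compactly supported function converges to it with its first $k$ derivatives, and the support grows by a bounded number of knot intervals.

Finally, define

$$
U_i(I)=\sum_{j:\,t_{ij}\in I}(1+w_{ij})(1+|X_{ij}|^2)(1+e_{ij}^2),\qquad \bar U(I)=n^{-1}\sum_iU_i(I).
$$

We omit $I$ when $I=[0,1]$.

**Lemma S.1.** *For every interval $I$ and $p=1,\dots,4$, we have $EU_1(I)^p\le K|I|$. Moreover, $ES=S_0$ and $E\xi=0$. For bounded measurable $f$ and $\phi$,*

$$
n\operatorname{var}\xi(f)=\int f^{\mathrm T}\Omega f+E\Big(\int_0^Cs\,b\,X^{\mathrm T}f\Big)^2\le K\int|f|^2,\qquad
E\Big\{\sum_jw_j|X_j|^2\phi(t_j)\Big\}^2\le K\int\phi^2.\tag{S2}
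$$

*Proof.* For $x\ge0$ and $y\ge1$, we have $(x+y)^p-x^p\le2^p(1+x^{p-1})y^p$. Apply this to the successive partial sums of $U_1(I)$, and replace the sum over visits by its compensator. By Hölder's inequality,

$$
EU_1(I)^p\le K|I|\,E\{(1+U_1^{p-1})G^{5p+1}\}\le K|I|\{1+(EU_1^p)^{1-1/p}\}.
$$

The same inequality holds for the sums restricted to the first $r$ visits, whose moments are finite. Taking $I=[0,1]$ bounds these moments uniformly in $r$. Thus $EU_1^p<\infty$, and the first claim follows.

The compensator of $\sum_jw_je_jX_j^{\mathrm T}f(t_j)$ is $\int_0^CsbX^{\mathrm T}f$. It has mean zero and is $\mathcal G_0$-measurable, so it is uncorrelated with the martingale part. That part has variance $\int f^{\mathrm T}\Omega f$. The remaining claims follow from the same decomposition and Assumption 3. ∎

In every theorem $\delta_n=o_p(1)$. We therefore work on the event, of probability tending to one, that $\bar U\le EU_1+1$, $\delta_n\le1/2$, and $S$ is positive definite on polynomials of degree less than $k$. Expectations remain unconditional. On this event the fits are unique. For any fit, with $\Delta=\widehat\beta-\beta$, expanding the square and applying the Cauchy–Schwarz inequality give

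$$
\big|\mathrm{RSS}-\widehat v-\{S(\Delta)-2\xi(\Delta)\}\big|\le\delta_nS(\Delta)+K\delta_nS(\Delta)^{1/2}.\tag{S3}
$$

### S.2 The fit to the errors

In this section we use the true weights. Define

$$
Q(h)=\sup_{f\in\mathcal S_q}\{2\xi(f)-\|f\|_{n,h}^2\},\qquad \Lambda(h)=-\log{\det}^+(I-A).
$$

Let $V$ attain the supremum. Then $Q=\xi(V)=\|V\|_{n,h}^2$, and $|\xi(f)|\le Q^{1/2}\|f\|_{n,h}$ for $f\in\mathcal S_q$.

**Lemma S.2.** *For each $\varepsilon\in(0,1)$, there are $M_\varepsilon\ge1/\varepsilon$ and $K_\varepsilon$ with the following property. If $\min(1/h,nh,qh)\ge M_\varepsilon$, then outside an event of probability at most $K_\varepsilon\{h^{1/2}+(nh)^{-1/2}\}$,*

$$
|nhQ-a|\le\varepsilon,\qquad |h\,\mathrm{df}-a_0|\le\varepsilon,\qquad nh\|\xi\|_{h,*}^2\le a+\varepsilon,\tag{S4}
$$

$$
|nh^{2k+1}J(V)-a/(2k)|\le\varepsilon,\qquad |h\Lambda-2ka_0|\le\varepsilon.\tag{S5}
$$

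*Proof.* We use Dirichlet–Neumann bracketing (Courant and Hilbert, 1953), which confines the effect of a poorly sampled interval to that interval.

*Step 1: bracketing.* Fix a large integer $H$, and divide $[0,1]$ into equal blocks $I$ of length $\ell\in[Hh,2Hh]$. Let $\mathcal S^+$ be the direct sum of the Sobolev spaces on the blocks, with $J$ computed blockwise. Step 2 constructs a space $\mathcal S^-\subset\mathcal S_q$ that is a direct sum of spaces supported in single blocks.

For a subspace $\mathcal S\subset\mathcal S^+$ and $y\in\mathbb R^N$, set

$$
y^{\mathrm T}A_{\mathcal S}y=\sup_{f\in\mathcal S}\Big\{2\sum_{i,j}y_{ij}w_{ij}^{1/2}X_{ij}^{\mathrm T}f(t_{ij})-n\|f\|_{n,h}^2\Big\}.\tag{S6}
$$

The right side is $|y|^2$ minus the squared distance from $(y,0)$ to a subspace of $\mathbb R^N\times L^2$. It therefore defines a matrix with eigenvalues in $[0,1]$ that increases with $\mathcal S$. For $\mathcal S=\mathcal S_q$ this matrix is $A$, and $y=(w_{ij}^{1/2}e_{ij})$ gives $nQ$.

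Hence $Q$ and df lie between their versions for $\mathcal S^-$ and $\mathcal S^+$. Each of these is a sum of block contributions $Q_I$ or $\mathrm{df}_I$. We treat the two spaces together.

*Step 2: traces.* Let $\mu_r$ be the eigenvalues of $\int_0^1(\varphi^{(k)})^2$ relative to $\int_0^1\varphi^2$, under either free or clamped boundary conditions. Both domains differ from the periodic one by finitely many dimensions. The minimax principle therefore gives $\mu_r^{1/(2k)}=\pi r+O(1)$.

Let $\Psi$ be $\Gamma$ or $\Omega$, and freeze both matrices at a point of $I$. In the rescaled eigenbasis, the trace of the form $\int_If^{\mathrm T}\Psi f$ relative to $\|\cdot\|_h^2$ is

$$
\sum_r\operatorname{tr}\big[\Psi\{\Gamma+(h/\ell)^{2k}\mu_rI_d\}^{-1}\big]
=\frac{\ell}{h}c_k\operatorname{tr}\big(\Psi\Gamma^{1/(2k)-1}\big)+O(1).
$$

This follows by comparing a monotone sum with its integral, since $\pi^{-1}\int_0^\infty(g+x^{2k})^{-1}dx=c_kg^{1/(2k)-1}$ for $g>0$. The remainder is uniform in $H$, and the terms with $r>H^2$ contribute $O(H^{2-2k})=O(1)$.

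Approximate the first $H^2$ clamped eigenfunctions in Sobolev norm by smooth compactly supported functions, and then by splines supported in $I$. When $qh$ is large enough, this changes the trace on their span by at most one. These splines, taken in each coordinate and each block, span $\mathcal S^-$.

Unfreezing the matrices changes the traces by a factor tending to one as $h\to0$. Summing over at most $1/(Hh)$ blocks, we obtain on both $\mathcal S^-$ and $\mathcal S^+$

$$
h\operatorname{tr}\Big(\int f^{\mathrm T}\Omega f\Big)=a+O(H^{-1})+o(1),\qquad
h\operatorname{tr}S_0=a_0+O(H^{-1})+o(1).\tag{S7}
$$

*Step 3: replacing the empirical norm.* Fix $\tau\in(0,1/2)$. In the rest of this proof, $K$ may depend on $H$ and $\tau$. Call $I$ good if $|S(f)-S_0(f)|\le\tau\|f\|_h^2$ for every $f\in\mathcal S^+$ that vanishes outside $I$.

By (S1), the contribution of subject $i$ to $nS$ on $I$ has trace, and hence Hilbert–Schmidt norm, at most $Kh^{-1}U_i(I)$. Independent, identically distributed, centered vectors in a Hilbert space satisfy

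$$
E\Big\|n^{-1}\sum_iZ_i\Big\|^4\le n^{-3}E\|Z_1\|^4+3n^{-2}(E\|Z_1\|^2)^2.\tag{S8}
$$

Lemma S.1 and Markov's inequality now give

$$
P(I\text{ is bad})\le K(nh)^{-2}.\tag{S9}
$$

On the part of $\mathcal S^\pm$ supported in $I$, let $Q_I^0$ be the squared dual norm of $\xi$ and $\mathrm{df}_I^0$ the trace of $S$, both relative to $\|\cdot\|_h$. Apply (S6) to the weighted errors and to the coordinate vectors. On a good block, $Q_I$ and $\mathrm{df}_I$ then lie between $(1+\tau)^{-1}$ and $(1-\tau)^{-1}$ times $Q_I^0$ and $\mathrm{df}_I^0$, respectively.

On every block, $nQ_I+\mathrm{df}_I+\mathrm{df}_I^0\le Kn\bar U(I)$. Splitting $\bar U(I)$ into its mean and its fluctuation gives

$$
E\{\bar U(I)1(I\text{ bad})\}\le K\ell(nh)^{-2}+K(\ell/n)^{1/2}(nh)^{-1}\le K\ell(nh)^{-3/2}.
$$

The contribution of subject $i$ to $n\xi$ on $I$ has dual norm at most $Kh^{-1/2}U_i(I)$. Thus (S8) gives $E(nQ_I^0)^2\le K$, and so $E\{nQ_I^01(I\text{ bad})\}\le K/(nh)$. Altogether,

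$$
E\Big\{h\sum_{I\text{ bad}}(nQ_I+nQ_I^0+\mathrm{df}_I+\mathrm{df}_I^0)\Big\}\le K(nh)^{-1/2}.\tag{S10}
$$

*Step 4: concentration.* The variable $h\sum_I\mathrm{df}_I^0$ is an average of independent terms bounded by $KU_i$. Its mean is $h\operatorname{tr}S_0$, and its variance is at most $K/n\le Kh$.

Let $Q^0=\sum_IQ_I^0$, and let $\Sigma$ be the covariance operator on $\mathcal S^\pm$ of one subject's contribution to $n\xi$. By (S2), $\Sigma$ has bounded operator norm. The second term of the variance in (S2) has trace at most $KE\int_0^Cb^2|X|^2$. Hence

$$
E(nQ^0)=\operatorname{tr}\Sigma=\operatorname{tr}\Big(\int f^{\mathrm T}\Omega f\Big)+O(1).
$$

Expanding the squared norm also gives

$$
\operatorname{var}(nQ^0)\le Kn^{-1}h^{-2}EU_1^4+2\operatorname{tr}\Sigma^2\le K/h.
$$

Choose $H$ large, $\tau$ small, and then $M_\varepsilon$ large. Combining (S7) and (S10) with the inequalities of Markov and Chebyshev proves the first two bounds in (S4). The third follows because $\|\xi\|_{h,*}^2$ is at most the value of $Q^0$ for $\mathcal S^+$. The exceptional probability so far is at most $K_\varepsilon\{h+(nh)^{-1/2}\}$.

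*Step 5: proof of (S5).* Using $V$ as a competitor at bandwidth $uh$ gives

$$
Q(uh)\ge Q(h)-(u^{2k}-1)h^{2k}J(V).
$$

Take two fixed values of $u$ close to one, one on each side. Apply (S4) at these bandwidths and at $h$, with a sufficiently small tolerance. Since $(1-u^{-1})/(u^{2k}-1)\to1/(2k)$ as $u\to1$, this proves the first bound.

The nonzero eigenvalues of $I-A$ are $h^{2k}/(h^{2k}+\nu_l)$, for $l\le N-kd$, with $\nu_l\ge0$ free of $h$ (Wahba, 1990, Chapter 1). The $\nu_l$ are the eigenvalues of the kernel matrix after projecting out polynomials. Their sum is thus at most the trace of $S$ relative to $J$ on functions whose derivatives of orders $0,\dots,k-1$ vanish at zero. This trace is at most $K\bar U$. Consequently, df is nonincreasing in $h$, and

$$
\Lambda(h)=\Lambda(1)+2k\int_h^1\{\mathrm{df}(u)-kd\}\frac{du}{u},\qquad 0\le\Lambda(1)\le K.\tag{S11}
$$

Apply (S4) on a fine geometric grid covering $[h,h^{1/2}]$. The exceptional probabilities sum to at most $K_\varepsilon\{h^{1/2}+(nh)^{-1/2}\}$. By monotonicity, $u\,\mathrm{df}(u)$ is uniformly close to $a_0$ on this range. The other terms in (S11) contribute $O\{h^{1/2}\log(1/h)\}$ to $h\Lambda(h)$, which proves the second bound. ∎

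### S.3 Expansions of the criteria and the loss

We now return to the working weights. Put $\Delta=\widehat\beta_{q,h}-\beta$ and $x=(nh)^{1/2}(h^k+\delta_n)$.

**Lemma S.3.** *Suppose that $\min(1/h,nh,qh)\ge M_\varepsilon$ and that (S4)–(S5) hold for both $q$ and $\infty$. Then, up to errors of at most $K(\varepsilon+x+x^2)$, with $K$ free of $\varepsilon$,*

$$
nh(\mathrm{RSS}-\widehat v)=-\Big(1+\frac1{2k}\Big)a,\qquad nh\,\xi(\Delta)=a,\qquad h\,\mathrm{df}=a_0,\qquad h\Lambda=2ka_0,
$$

*and both $nh^{2k+1}J(\widehat\beta_{q,h})$ and $nh^{2k+1}J(\Delta)$ equal $a/(2k)$.*

*Proof.* The fit with true weights is $\widetilde\beta=V+\beta^\circ$, where $\beta^\circ$ minimizes $S(f-\beta)+h^{2k}J(f)$ over $\mathcal S_q$. Comparison with the spline approximant of $\beta$ gives $\|\beta^\circ-\beta\|_{n,h}\le Kh^k$.

Let $D_1=\widehat\beta_{q,h}-\widetilde\beta$. Subtracting the normal equations of the two fits gives

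$$
(1-\delta_n)\|D_1\|_{n,h}^2\le\frac1n\sum_{i,j}(\widehat w_{ij}-w_{ij})\{Y_{ij}-X_{ij}^{\mathrm T}\widetilde\beta(t_{ij})\}X_{ij}^{\mathrm T}D_1(t_{ij})\le K\delta_n\|D_1\|_{n,h}.\tag{S12}
$$

The last step uses that the RSS of $\widetilde\beta$ is at most $n^{-1}\sum w_{ij}Y_{ij}^2\le K\bar U$. Hence $\|\Delta-V\|_{n,h}\le Kx(nh)^{-1/2}$. The bound on $Q$ for $q=\infty$ then yields $|\xi(\Delta-V)|\le Kx/(nh)$.

Since $S(V)-2\xi(V)=-Q-h^{2k}J(V)$, the claims about RSS, $\xi$ and $J$ follow from (S3)–(S5).

With true weights, the diagonal entries of $A$ are

$$
n^{-1}w_{ij}\sup_{f\in\mathcal S_q}\{X_{ij}^{\mathrm T}f(t_{ij})\}^2/\|f\|_{n,h}^2.
$$

Passing to the working weights therefore multiplies df by $1+O(\delta_n)$ at every bandwidth. Together with (S11), which holds for either set of weights, this proves the remaining claims. ∎

We have $N/n\to m$ and $\widehat v\to v$ in probability, and $va_0/m=a/\kappa$. The numerator of GML equals $\mathrm{RSS}+h^{2k}J(\widehat\beta_{q,h})$. For bounded $x$ and large $nh$, Lemma S.3 and Taylor expansion thus give

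$$
\begin{aligned}
nh(\mathrm{GCV}_\alpha-\widehat v)&=a\Big(\frac{2\alpha}{\kappa}-1-\frac1{2k}\Big)+O\Big(\varepsilon+x+\frac1{nh}\Big)+o_p(1),\\
nh(\mathrm{GML}-\widehat v)&=a\Big(\frac{2k}{\kappa}-1\Big)+O\Big(\varepsilon+x+\frac1{nh}\Big)+o_p(1).
\end{aligned}\tag{S13}
$$

The $o_p(1)$ terms are uniform in $h$.

**Lemma S.4.** *Under Assumptions 1–5, the following hold uniformly over $\mathcal H_n$.*

*(a) $\mathrm{RSS}(h)-\widehat v=\mathcal B(h)-\{1+1/(2k)\}a/(nh)+o_p\{R(h)\}$, and $h\,\mathrm{df}(h)=a_0+o_p(1)$.*

*(b) For $h\ge n^{-1/2}$, $L(h)=R(h)\{1+o_p(1)\}$.*

*(c) With probability tending to one, $L(h)\ge c/(nh)$ for all $h<n^{-1/2}$.*

*Proof.* For each $\varepsilon$, a union bound shows that (S4)–(S5) hold throughout $\mathcal H_n$ with probability tending to one. The claim about df follows from the factor $1+O(\delta_n)$ found above.

Put $B=\beta_h-\beta$. Spline approximation gives $\|B\|_h^2\le Kh^{2k}$. Therefore $\mathcal B(h)\le Kh^{2k}$ and, by (S1), $\sup|B|\le K$. Assumption 5 now yields

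$$
x^2\le\{2+o_p(1)\}nh^{2k+1}+o_p(1).\tag{S14}
$$

*Small bandwidths.* If $h<n^{-1/2}$, then $x=o_p(1)$ and $\mathcal B=o(\mathcal V)$, so (a) follows from Lemma S.3. For a fixed large $M$, apply the last bound in (S4) at each bandwidth $h/M$. Since $|\xi(\Delta)|\le\|\xi\|_{h/M,*}\|\Delta\|_{h/M}$, Lemma S.3 gives

$$
nhL(h)\ge\frac{a^2}{(a+1)M}-\frac{a}{2kM^{2k}}-o_p(1).
$$

This proves (c).

*Large bandwidths.* At $h=n^{-1/2}$, (S9) shows that all blocks are good with probability tending to one, for every $\tau$. As $\|f\|_h$ increases with $h$,

$$
\sup_{h\ge n^{-1/2}}\ \sup_{f\ne0}|S(f)-S_0(f)|/\|f\|_h^2=o_p(1).\tag{S15}
$$

Write $\Delta=V+B+D$ and $\zeta(f)=(S-S_0)(B,f)$. The normal equations give

$$
S(\beta^\circ-\beta_h,f)+h^{2k}J(\beta^\circ-\beta_h,f)=-\zeta(f),\qquad f\in\mathcal S_{q_n}.
$$

With (S12) and (S15), this yields $\|D\|_h\le K(\|\zeta\|_{h,*}+\delta_n)$. By (S1) and (S2), $E\|\zeta\|_{h,*}^2\le K\mathcal B/(nh)$. Since $\sum_h(nh)^{-1}\to0$, Markov's inequality shows that $\|\zeta\|_{h,*}$ and $\|D\|_h$ are uniformly $o_p(R^{1/2})$.

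Let $g\in\mathcal S_{q_n}$ be the deterministic function satisfying $\langle g,f\rangle_h=S_0(B,f)$ for all $f\in\mathcal S_{q_n}$. Then $\|g\|_h^2\le\mathcal B$. By (S2), the centered variables $S(B)-\mathcal B$, $\xi(B)$ and $\xi(g)$ have variances at most $K\mathcal B/n\le KhR^2$. Since $\sum_hh\to0$, they are uniformly $o_p(R)$.

We also have $\|V\|_h=O_p(R^{1/2})$ uniformly. The normal equation for $V$ and (S15) give

$$
S_0(B,V)=\xi(g)-(S-S_0)(g,V)=o_p(R),\qquad S(B,V)=S_0(B,V)+\zeta(V)=o_p(R).
$$

Finally, $S(V)=Q-h^{2k}J(V)=\mathcal V+o_p(R)$, and the same holds for $S_0(V)$ by (S15). Thus $S(\Delta)$ and $S_0(\Delta)$ both equal $R+o_p(R)$, while $\xi(\Delta)=a/(nh)+o_p(R)$. This proves (b) and, by (S3), (a). ∎

### S.4 Proofs of the theorems

*Proof of Theorem 4.1.* The leading constant in the relevant line of (S13) is negative. Fix $\varepsilon$ small relative to it, and take the dyadic $h\in[M/q_n,2M/q_n)$. Since $q_n=O(n)$, we can choose $M$ so large that, for all large $n$, Lemma S.2 applies to both $q_n$ and $\infty$ with total exceptional probability below $p_0/2$, and $1/(nh)$ is as small as required.

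For this fixed $M$, the hypotheses give $x=o_p(1)$. With probability at least $1-p_0/2-o(1)$, the score of $\widehat\beta_{q_n,h}$ is therefore at most $\widehat v-cq_n/n$. The selected fit has no larger score, and its RSS is no larger than its score. For its error $\Delta$, (S3) gives

$$
cq_n/n\le2\xi(\Delta)-S(\Delta)/2+K\delta_nS(\Delta)^{1/2}\le2\xi(\Delta)+K\delta_n^2.
$$

By (S1) and Lemma S.1, $E\|\xi\|_{1/q_n,*}^2\le Kq_n/n$. Markov's inequality now shows that, for a smaller $c$ and with probability at least $1-p_0-o(1)$,

$$
\|\Delta\|_{1/q_n}^2\ge cq_n/n.
$$

Suppose that the selected spline has $q\le q_n$ subintervals. On each one, let $p$ be a Taylor polynomial of $\beta$ of degree $k-1$. Equivalence of norms on polynomials of bounded degree gives $\int|\widehat\beta^{(k)}|^2\le Kq^{2k}\int|\widehat\beta-p|^2$ on that subinterval. Since $|\beta-p|\le Kq^{-k}$ there, summation yields $J(\Delta)\le K\{q_n^{2k}L(\widehat\beta)+1\}$. Hence

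$$
\|\Delta\|_{1/q_n}^2\le K\{L(\widehat\beta)+q_n^{-2k}\}.
$$

The result follows because $q_n^{-2k}=o(q_n/n)$. ∎

*Proof of Theorem 4.2.* By Lemma S.4(a), $\mathrm{RSS}\to v$ and $\mathrm{df}/N\to0$ uniformly in probability. Therefore

$$
\mathrm{GCV}_{\widehat\alpha}=\mathrm{RSS}+\{2\alpha/\kappa+o_p(1)\}a/(nh),
$$

which gives (4). Also, $\min R\le R(h_*)\le Kr_n=o(n^{-1/2})$. Parts (b) and (c) of the lemma then show that $\min L/\min R\to1$ in probability.

(i) Here $\theta>0$, and $\mathcal B+\theta\mathcal V$ lies between $\min(1,\theta)R$ and $\max(1,\theta)R$. By (4),

$$
R(\widehat h)\le\{\max(\theta,1/\theta)+o_p(1)\}\min R.
$$

This forces $\widehat h\ge n^{-1/2}$ with probability tending to one, and Lemma S.4(b) completes the argument.

(ii) Here $\theta<0$. At $h_{\min}$, the score minus $\widehat v$ equals $\{\theta+o_p(1)\}\mathcal V(h_{\min})$. At every $h$, it is at least $\{\theta-o_p(1)\}\mathcal V(h)$. Hence $\widehat h/h_{\min}\to1$. Parts (b) and (c) of the lemma give $L(\widehat h)\ge c/(nh_{\min})$ with probability tending to one, and this is of larger order than $r_n$.

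(iii) By (S14), the second line of (S13) holds uniformly for $h\le h_*$, with remainder $O\{(nh^{2k+1})^{1/2}\}+o_p(1)$. The inequalities that follow hold with probability tending to one.

Suppose that $\kappa<2k$. Then $\mathrm{GML}(h_*)-\widehat v\le Kr_n$, while $\mathrm{GML}(h)-\widehat v\ge c/(nh)$ whenever $h/h_*$ is below a small constant. Thus $\widehat h\ge ch_*$. Since $\mathrm{RSS}\le\mathrm{GML}$, Lemma S.4(a) gives $\mathcal B(\widehat h)\le Kr_n$. Part (b) then gives the stated rate.

Suppose that $\kappa>2k$. Then $\mathrm{GML}(h_{\min})-\widehat v\le-c/(nh_{\min})$, while Lemma S.4(a) gives $\mathrm{GML}(h)-\widehat v\ge-K/(nh)$ for every $h$. Thus $\widehat h\le Kh_{\min}$. On this range the remainder in (S13) is $o_p(1)$, and the argument for (ii) applies. ∎

*Proof of Theorem 4.3.* By (S14), $x=o_p(1)$ at $h_1$, and hence also at $2h_1$. Lemmas S.2 and S.3 give

$$
\mathrm{RSS}(2h_1)-\mathrm{RSS}(h_1)=\Big(1+\frac1{2k}\Big)\frac{a+o_p(1)}{2nh_1},\qquad
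\mathrm{df}(h_1)-\mathrm{df}(2h_1)=\frac{a_0+o_p(1)}{2h_1}.
$$

Since $\mathrm{RSS}(h_1)\to v$ and $N/n\to m$, we obtain $\widehat\kappa\to ma/(va_0)=\kappa$ in probability. Now apply Theorem 4.2(i) with $\alpha=\kappa$, for which $\theta=1$. ∎

### S.5 Proof of Proposition 5.1

Given $(Z,b)$, the error $\epsilon^*(t)$ in the last record is a Markov jump process. It leaves a state $y$ at a rate proportional to $e^{\gamma y}$ and jumps to an independent $N(0,\sigma^2)$ value. Its stationary density is proportional to $e^{-\gamma y}e^{-y^2/(2\sigma^2)}$, which is the assumed entry distribution. At each $t$, therefore,

$$
\log\lambda(t)=\text{constant}+u^{\mathrm T}Z+\gamma b+\gamma\epsilon^*(t-),
$$

where the three random terms are independent Gaussian variables whose laws do not depend on $t$.

In particular, $m=E\lambda<\infty$. The compensator gives $E\sum_je^{p|\epsilon_j|}=mEe^{p|\epsilon|}<\infty$ for every $p$, and Assumption 3 follows by Hölder's inequality. The other assumptions are immediate.

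For $s=1$ we have $\Gamma=I_d$, so (3) becomes

$$
\kappa=\frac{E(\lambda)\,E\{|X|^2(b^2+\sigma^2)/\lambda\}}{d(\sigma_b^2+\sigma^2)}.
$$

Now $E(\lambda)E(\lambda^{-1})=e^{\omega+|u|^2}$. Tilting by $\lambda^{-1}$ preserves independence and variances, and moves the means of $Z$ and $b$ to $-u$ and $-\gamma\sigma_b^2$. Under the tilted law,

$$
E|X|^2=d+|u|^2,\qquad E(b^2+\sigma^2)=(\sigma_b^2+\sigma^2)(1+\rho^2\omega).
$$

This proves the formula. A general $s$ multiplies it by $\int s^{1+1/(2k)}\big/\big(\int s\int s^{1/(2k)}\big)$, which is at least one by Chebyshev's association inequality. ∎
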